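\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CAMS}{\textsc{CAMS}}
\newcommand{\pmin}{p_{\min}}

\title{A Short Regret Analysis for\\ Contextual Active Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pre-trained classifiers are plentiful, but the labels needed to choose among
them are not. The \CAMS{} algorithm of Liu, Xia, Stevens and Chen makes this
choice online, and its main guarantee is constant regret on i.i.d.\ streams.
We give a half-page proof based on one observation: the odds against the best
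policy, suitably rescaled, form a supermartingale that must be large whenever
the algorithm departs from that policy in a late round. One correction is
unavoidable, since the bound is false with the printed value of its parameter
$b$. We prove the same formula, for the same algorithm and the gap used in the
original proof, with a corrected $b$. An example shows that a correction of
this order is needed. The argument also bounds the expected regret
independently of the horizon. Finally, we give a short proof of the adversarial
regret bound, with a smaller constant.
\end{abstract}

\section{Introduction}

A user with several pre-trained classifiers seldom finds one that is best on
all inputs. It pays to route each input to a suitable classifier, but learning
a good routing rule takes labels, and each label may cost a laboratory test or
an expert's time. When the inputs arrive in a stream, the user must decide at
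once which classifier to trust and whether to pay for the label.

Liu, Xia, Stevens and Chen~\cite{liu} proposed \CAMS{} for this task, extending
the context-free method of Karimi et al.~\cite{karimi}. Their main result,
Theorem~1 of~\cite{liu}, asserts constant regret on stochastic streams. Their
Theorem~3 is its adversarial counterpart. The stochastic proof singles out an
empirical runner-up policy, bounds the weight of the best policy from below,
applies a concentration inequality, and solves an implicit inequality for the
time. We show that none of these steps is needed (Table~\ref{tab:compare}).

This paper contributes the following.
\begin{itemize}
\item We prove the \emph{stochastic regret bound} from the inequality
$e^u\le 1+u+u^2$ for $u\le1$ and optional stopping
(Theorem~\ref{thm:sto} and Corollary~\ref{cor:form}). A single process handles
all policies and all rounds.
\item We show that Theorem~1 of~\cite{liu} is \emph{false as printed}
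(Section~\ref{sec:examples}), so what we prove is a corrected statement. Its
parameter $b$ has to grow with the number of policies. Also, \cite{liu} uses two
inequivalent definitions of the gap, and only the one used in its proof gives
constant regret.
\item We prove the \emph{adversarial regret bound} without the case analysis
of~\cite{liu}, and with leading constant $3/2$ in place of $2$
(Theorem~\ref{thm:adv}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Karimi et al.~\cite{karimi} & Liu et al.~\cite{liu} & This paper\\
\midrule
selection rule & leading model & weighted vote & weighted vote\\
probabilistic tool & Freedman-type bound & Hoeffding's inequality & optional stopping\\
from one round to all & sum of tail bounds & not carried out & no separate step\\
expected regret in $T$ & $O(1)$ & $O(\ln T)$ & $O(1)$\\
\bottomrule
\end{tabular}
\caption{Stochastic regret analyses for online active model selection.}
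\label{tab:compare}
\end{table}

\section{Related Work}

\paragraph{Active model selection.}
The closest work is~\cite{liu}, and we know of no other proof of its regret
theorems. We keep its observation that the best policy decides the vote once
the odds against it fall below its margin. Karimi et al.~\cite{karimi} proved
constant regret for following the leading model. They bound the probability of
a wrong leader in each round and sum over rounds, which gives a bound nearly
linear in the number of models.

\paragraph{Online learning with expert advice.}
Mourtada and Ga\"iffas~\cite{mourtada} proved constant stochastic regret for
Hedge with decreasing rates under full information, combining a worst-case
bound for early rounds with concentration for late ones. Importance-weighted
label queries appear in~\cite{cesa}. Castro, Hellstr\"om and van
Erven~\cite{castro} study disagreement-based queries and control the lead of
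the best expert by an anytime Freedman inequality. Our adversarial proof uses
the standard treatment of decreasing learning rates~\cite{chernov,derooij}, as
does~\cite{karimi}.

\paragraph{Exponential supermartingales.}
Our probabilistic tools are classical. The maximal inequality is
Ville's~\cite{ville}. The one-step moment estimate is the one behind
Freedman-type bounds~\cite{freedman}, in the elementary form used by
Beygelzimer et al.~\cite{beygelzimer}. Howard et al.~\cite{howard} develop the
principle that an exponent tuned for one time controls a linear boundary at all
times. Our part is to apply this principle directly to the odds maintained by
\CAMS.

\section{Problem Statement}

\paragraph{Notations.}
There are $c\ge2$ labels, $k\ge2$ classifiers $f_1,\dots,f_k$, and $N\ge2$
policies $\pi_1,\dots,\pi_N$. A policy maps a context $x$ to a probability
vector $\pi_i(x)$ over the classifiers. The list of policies is the extended
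set $\Pi^*$ of~\cite{liu}, so $N=|\Pi^*|$. Let $\pmin$ be the infimum of all
entries of all the vectors $\pi_i(x)$. The stochastic theorem of~\cite{liu}
assumes $\pmin>0$, which is arranged there by regularizing every policy.

\paragraph{The protocol.}
In round $t=1,\dots,T$ the learner sees $x_t$, selects a classifier $j_t$, and
may request the label $y_t$. The loss vector $\ell_t$ has entries
$\ell_{t,j}=\mathbb{I}\{f_j(x_t)\ne y_t\}$, and the learner's total loss is
$L_T=\sum_t\ell_{t,j_t}$. A \emph{stochastic} stream consists of i.i.d.\ pairs
$(x_t,y_t)$. An \emph{adversarial} stream is an arbitrary fixed sequence.

\paragraph{Performance metric.}
On a stochastic stream, a policy is charged the loss of the classifier to which
it gives the most weight. Let $\mu_i$ be the expected charge of policy $i$ in
one round. Let $i^*$ be the best policy and $L_T^*$ its total charge. The
stochastic pseudo-regret and the adversarial regret are
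\[
\overline{\mathcal R}_T=\E[L_T-L_T^*]=\E[L_T]-T\mu_{i^*},
\qquad
\mathcal R_T=\E[L_T]-\min_i\sum_{t=1}^T\langle\pi_i(x_t),\ell_t\rangle .
\]

\section{Contextual Active Model Selection}

We recall the algorithm of~\cite{liu}.

\paragraph{Contextual model selection.}
Given loss estimates $\tilde L_{t-1,i}$ and a rate $\eta_t$, \CAMS{} forms the
probability vectors
\[
q_{t,i}\propto\exp(-\eta_t\tilde L_{t-1,i}),
\qquad
w_t=\sum_i q_{t,i}\,\pi_i(x_t).
\]
On stochastic streams $\eta_t=\sqrt{(\ln N)/t}$, and $j_t$ maximizes $w_{t,j}$,
with ties resolved uniformly at random. On adversarial streams $j_t$ is drawn
from $w_t$, and the rate is given in Section~\ref{sec:adv}.

\paragraph{Active queries.}
Let $p_{t,y}=\sum_{j:f_j(x_t)=y}w_{t,j}$ be the weight behind label $y$. With
the convention $0\ln0=0$, the label is requested with probability
\begin{equation}\label{eq:z}
z_t=\max\Big\{\frac1{\sqrt t},\;
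-\frac1{c\ln c}\sum_y(1-p_{t,y})\ln(1-p_{t,y})\Big\}.
\end{equation}
Let $U_t$ be the indicator of a request. As in the proofs of~\cite{liu}, no
hard budget cuts the requests off.

\paragraph{Model updates.}
The estimates are $\tilde L_{t,i}=\sum_{s\le t}\tilde\ell_{s,i}$, where
$\tilde\ell_{t,i}=(U_t/z_t)\langle\pi_i(x_t),\ell_t\rangle$. Given the earlier
rounds and $(x_t,y_t)$, the factor $U_t/z_t$ has mean one.

\section{Theoretical Analysis}

We state the two regret bounds here. The complete proofs are in the appendices.

\subsection{Stochastic setting}

Let $\gamma$ be the infimum over $x$ of the difference between the two largest
entries of $\pi_{i^*}(x)$. Define the increments and the gap by
\begin{equation}\label{eq:gap}
D_{t,i}=\tilde\ell_{t,i}-\tilde\ell_{t,i^*},
\qquad
\Delta=\min_{i\ne i^*}\E[D_{t,i}]
=\min_{i\ne i^*}\E\langle\pi_i(x_1)-\pi_{i^*}(x_1),\ell_1\rangle .
\end{equation}
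This is the gap used in the proof of~\cite{liu} and listed in its table of
notation. That paper also equates it with $\min_{i\ne i^*}(\mu_i-\mu_{i^*})$.
The two can differ, and Proposition~\ref{prop:gap} shows that a positive value
of the latter does not give constant regret.

Theorem~1 of~\cite{liu} bounds the regret, with probability at least
$1-\delta$, by
\begin{equation}\label{eq:F}
F(b,\delta)=\left(\frac{\ln\frac{N-1}{\gamma}
+\sqrt{\ln N\cdot2b^2\ln\frac2\delta}}{\sqrt{\ln N}\,\Delta}\right)^{2}.
\end{equation}
Its proof uses $b$ as a bound on the increments, while its statement gives $b$
the value
\[
b_0=\pmin\log_c(1/\pmin).
\]
We say that \CAMS{} \emph{deviates} in round $t$ if $j_t$ is not the classifier
with the largest weight in $\pi_{i^*}(x_t)$.

\begin{theorem}[Regret]\label{thm:sto}
Consider a stochastic stream with $\Delta,\gamma>0$. Let $B$ be a constant such
that $|D_{t,i}|\le B$ for all $t\le T$ and all $i$; when $\pmin>0$, one may take
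$B=c/b_0$. For $\delta\in(0,1)$ put
\[
\tau(\delta)=\left(\frac{\ln\frac{N-1}{\gamma}
+\sqrt{\ln N\cdot4B\ln\frac{2N}\delta}}{\sqrt{\ln N}\,\Delta}\right)^{2}.
\]
With probability at least $1-\delta$, \CAMS{} deviates in no round
$t\ge\tau(\delta)$, and hence $L_T-L_T^*\le\tau(\delta)$. Moreover,
$\overline{\mathcal R}_T\le\tau(1/e)$.
\end{theorem}

Since $\ln(2N/\delta)\le\log_2(2N)\ln(2/\delta)$, we recover~\eqref{eq:F}
exactly.

\begin{corollary}[Theorem~1 of~\cite{liu}, corrected]\label{cor:form}
In the setting of Theorem~\ref{thm:sto}, let $b^2\ge2B\log_2(2N)$. For every
$\delta\in(0,1)$, we have $L_T-L_T^*\le F(b,\delta)$ with probability at least
$1-\delta$. For every $\delta\le1/e$, we also have
$\overline{\mathcal R}_T\le F(b,\delta)$.
\end{corollary}

In particular, the intended choice $b=B$ is valid whenever $B\ge2\log_2(2N)$.
The dependence of $\tau$ on the size of the increments is linear, whereas that
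of $F(B,\delta)$ is quadratic. The bound in expectation also avoids the factor
$\ln T$ that arises in~\cite{liu} from taking $\delta=1/T$.

The proof (Appendix~\ref{app:sto}) rests on the following idea. A deviation
requires that one of the odds $q_{t,i}/q_{t,i^*}$ be at least $\gamma/(N-1)$.
Raising the odds to the power $\theta/\eta_t$, for a small fixed $\theta$,
removes the changing learning rate. The sum of these powers then shrinks in
conditional expectation by a constant factor in each round. The threshold for
a deviation shrinks only like $e^{-O(\sqrt t)}$, so the sum soon stays below it.

\subsection{Adversarial setting}\label{sec:adv}

Here the rate of \CAMS{} is
\[
\eta_t=\sqrt{\frac{a_t\ln N}{T}},\qquad
a_t=\frac1{\sqrt t}+\frac{\rho_t}{c^2\ln c},\qquad
\rho_t=1-\max_{s<t}\max_y p_{s,y},\qquad \rho_1=1 .
\]
We maximize over all labels $y$, as the proof in~\cite{liu} does. The main text
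of~\cite{liu} puts the true label $y_s$ there, which the learner in general has
not seen; we make no claim about that variant. Since $\rho_T$ is random, the
bound carries an expectation.

\begin{theorem}[Regret]\label{thm:adv}
On every adversarial stream,
\[
\mathcal R_T\le\E\left[\frac32\,c\,
\sqrt{\frac{\ln c}{\max\{\rho_T,1/\sqrt T\}}}\,\right]\sqrt{T\ln N}.
\]
\end{theorem}

This is Theorem~3 of~\cite{liu} with $3/2$ in place of $2$. The original proof
splits into cases according to the weight of the true label. Ours
(Appendix~\ref{app:adv}) uses the inequality $a_{t+1}\le2z_t$, which does not
involve the true label.

\section{Counterexamples}\label{sec:examples}

Two examples, constructed in Appendix~\ref{app:examples}, explain the form of
Corollary~\ref{cor:form}.

\paragraph{The value of $b$.}
The proof in~\cite{liu} applies Hoeffding's inequality to a runner-up chosen
from the same data. This loses a dependence on $N$ that is really present.

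\begin{proposition}\label{prop:b}
Fix $c\ge2$. There are stochastic instances with $N\to\infty$, $\pmin=1/4$,
$\gamma=1/2$ and $\Delta=1/4$ on which, for $B=c/b_0=2c\log_2c$,
\[
\frac{L_T-L_T^*}{\log_2N}\longrightarrow\frac B8
\qquad\text{in probability and in expectation.}
\]
\end{proposition}

Take $c=16$ and fix $\delta$. The regret is then $(16+o(1))\log_2N$. If
$b=o(\sqrt{\ln N})$, however, $F(b,\delta)=(16+o(1))\ln N$, which is smaller by
the factor $\ln2$. So~\eqref{eq:F} fails for $b=b_0$, for $b=1/b_0$, and for
every $b$ that depends only on $c$ and $\pmin$. The gap between the $\mu_i$ is
$1/2$ on these instances, and using it would make $F$ smaller still. For any
$c\ge16$, the same comparison forces $b^2=\Omega(B\log N)$, with a constant
depending only on $\delta$. This is the order in Corollary~\ref{cor:form}.

\paragraph{The definition of the gap.}
The weights of \CAMS{} track the averaged losses
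$\langle\pi_i(x_t),\ell_t\rangle$. These need not rank the policies in the same
order as the $\mu_i$.

\begin{proposition}\label{prop:gap}
There is a stochastic instance with $\pmin>0$, $\gamma>0$ and
$\min_{i\ne i^*}(\mu_i-\mu_{i^*})>0$ on which
$\overline{\mathcal R}_T\ge T/10-O(1)$.
\end{proposition}

\section{Conclusion}

The constant regret of \CAMS{} follows from one supermartingale built from the
algorithm's own weights. The published formula holds once its parameter $b$ is
corrected, and the adversarial bound follows from the usual Hedge potential and
a lower bound on the query probability. We have not treated the
query-complexity theorems of~\cite{liu}, and we do not claim that the
dependence of Theorem~\ref{thm:sto} on $\Delta$ or $\pmin$ is optimal.

\begin{thebibliography}{99}\small
\bibitem{beygelzimer} A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin and
R.~E.~Schapire. Contextual bandit algorithms with supervised learning
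guarantees. \emph{AISTATS}, 2011. arXiv:1002.4058.
\bibitem{castro} R.~M.~Castro, F.~Hellstr\"om and T.~van Erven. Adaptive
selective sampling for online prediction with experts. \emph{NeurIPS}, 2023.
arXiv:2302.08397.
\bibitem{cesa} N.~Cesa-Bianchi, G.~Lugosi and G.~Stoltz. Minimizing regret with
label efficient prediction. \emph{IEEE Transactions on Information Theory} 51,
2005.
\bibitem{chernov} A.~Chernov and F.~Zhdanov. Prediction with expert advice
under discounted loss. \emph{ALT}, 2010.
\bibitem{derooij} S.~de Rooij, T.~van Erven, P.~D.~Gr\"unwald and W.~M.~Koolen.
Follow the leader if you can, hedge if you must. \emph{JMLR} 15, 2014.
\bibitem{freedman} D.~A.~Freedman. On tail probabilities for martingales.
\emph{Annals of Probability} 3, 1975.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{Journal of the American Statistical Association} 58,
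1963.
\bibitem{howard} S.~R.~Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon.
Time-uniform Chernoff bounds via nonnegative supermartingales.
\emph{Probability Surveys} 17, 2020. arXiv:1808.03204.
\bibitem{karimi} M.~R.~Karimi, N.~M.~G\"urel, B.~Karla\v{s}, J.~Rausch,
C.~Zhang and A.~Krause. Online active model selection for pre-trained
classifiers. \emph{AISTATS}, 2021. arXiv:2010.09818.
\bibitem{liu} X.~Liu, F.~Xia, R.~L.~Stevens and Y.~Chen. Contextual active
model selection. \emph{NeurIPS}, 2024. arXiv:2207.06030.
\bibitem{mourtada} J.~Mourtada and S.~Ga\"iffas. On the optimality of the Hedge
algorithm in the stochastic regime. \emph{JMLR} 20, 2019. arXiv:1809.01382.
\bibitem{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.
\end{thebibliography}

\appendix

\section{Proofs for the Stochastic Setting}

\subsection{Proof of Theorem~\ref{thm:sto}}\label{app:sto}

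We start with a lemma, whose only role here is to supply the value $B=c/b_0$.
Write $H(p)=-p\ln p-(1-p)\ln(1-p)$.

\begin{lemma}\label{lem:z}
For every label $y$, we have $z_t\ge H(p_{t,y})/(c\ln c)$. Consequently, if
$\pmin>0$, then $|D_{t,i}|\le c/b_0$.
\end{lemma}

\begin{proof}
The function $g(p)=-(1-p)\ln(1-p)$ is concave on $[0,1]$ with $g(0)=0$, and is
therefore subadditive. By~\eqref{eq:z},
\[
(c\ln c)\,z_t\ge\sum_{y'}g(p_{t,y'})\ge g(p_{t,y})+g(1-p_{t,y})=H(p_{t,y}).
\]
If all classifiers agree on $x_t$, then $D_{t,i}=0$. Otherwise any predicted
label $y$ has $\pmin\le p_{t,y}\le1-\pmin$. Then
$H(p_{t,y})\ge H(\pmin)\ge b_0\ln c$, and $|D_{t,i}|\le1/z_t\le c/b_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sto}]
Let $\E_t$ denote expectation given the rounds before $t$. Since $U_t/z_t$ has
conditional mean one, every $i\ne i^*$ satisfies
\begin{equation}\label{eq:moments}
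\E_tD_{t,i}\ge\Delta,\qquad \E_t|D_{t,i}|\le1,\qquad
\E_tD_{t,i}^2\le B\,\E_t|D_{t,i}|\le B .
\end{equation}
Write $\tau=\tau(\delta)$ and $A=\ln\frac{N-1}{\gamma}\big/\sqrt{\ln N}\ge0$.
Define $\theta>0$ by $\theta^2B\tau=\ln(2N/\delta)$, and put
$\kappa=\theta(\Delta-\theta B)$. The definition of $\tau$ says that
\begin{equation}\label{eq:split}
\Delta=A/\sqrt\tau+2\theta B .
\end{equation}
As $\Delta\le\min\{1,B\}$, it follows that $\kappa\le\theta B\le1/2$. Consider
\[
M_t=e^{\kappa t}\sum_{i\ne i^*}
\Big(\frac{q_{t,i}}{q_{t,i^*}}\Big)^{\theta/\eta_t}
=\sum_{i\ne i^*}\exp\Big(\kappa t-\theta\sum_{s<t}D_{s,i}\Big),
\]
which is determined by the rounds before $t$.

\emph{The process stays small.} By~\eqref{eq:moments} and the inequality
$e^u\le1+u+u^2$ for $u\le1$,
\[
\E_te^{-\theta D_{t,i}}\le1-\theta\Delta+\theta^2B=1-\kappa\le e^{-\kappa}.
\]
So $M$ is a nonnegative supermartingale, and $M_1=(N-1)e^\kappa\le2N$. Stopping
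it when it first reaches $2N/\delta$, or else at time $T$, gives
$\Prob[\max_{t\le T}M_t\ge2N/\delta]\le\delta$.

\emph{A late deviation makes it large.} Suppose that \CAMS{} deviates in a
round $t\ge\tau$. Let $j^*\ne j_t$ be the classifier preferred by
$\pi_{i^*}(x_t)$. Then
\[
0\le w_{t,j_t}-w_{t,j^*}\le-\gamma\,q_{t,i^*}+\sum_{i\ne i^*}q_{t,i},
\]
so some $i\ne i^*$ has
$q_{t,i}/q_{t,i^*}\ge\gamma/(N-1)=e^{-\eta_tA\sqrt t}$. By~\eqref{eq:split},
\[
\ln M_t\ge\kappa t-\theta A\sqrt t
=\theta t\big(\Delta-\theta B-A/\sqrt t\,\big)
\ge\theta^2Bt\ge\ln(2N/\delta).
\]
Hence the probability of any deviation in a round $t\ge\tau$ is at most
$\delta$.

\emph{Regret.} Let $K$ be the last round with a deviation, or $0$ if there is
none. Then $|L_T-L_T^*|\le K$, and we have shown that
$\Prob[K\ge\tau(\delta)]\le\delta$ for all $\delta\in(0,1)$. This is the first
claim. It also says that $K$ is stochastically dominated by $\tau(e^{-X})$,
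where $X$ is exponential with mean one. Expanding the square shows that
$x\mapsto\tau(e^{-x})$ is concave, so Jensen's inequality gives
$\overline{\mathcal R}_T\le\E K\le\tau(1/e)$.
\end{proof}

\begin{remark}
The regret remains bounded when $\pmin=0$. Since $|D_{s,i}|\le\sqrt s$, we may
apply Theorem~\ref{thm:sto} to the first $t$ rounds with $B=\sqrt t$. For
$t\ge4A^2/\Delta^2$, it bounds the probability of a deviation in round $t$ by
$2N\exp(-\Delta^2\sqrt t/16)$, which is summable. Tails of this shape appear
in~\cite{karimi} for the context-free problem.
\end{remark}

\subsection{Proofs of Propositions~\ref{prop:b} and~\ref{prop:gap}}
\label{app:examples}

Both examples use the two classifiers $f_0\equiv0$ and $f_1\equiv1$, which
always disagree. For two classifiers, the regularization of~\cite{liu} turns
the advice $(1,0)$ into $(3/4,1/4)$. Both policy sets contain the two constant
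policies in this regularized form.

\begin{proof}[Proof of Proposition~\ref{prop:b}]
We use the familiar fact that the values of a parity function on some points
say nothing about its value outside their span. Let $x_t$ be uniform on
$\mathbb F_2^m$ and let $y_t=0$. For each affine function
$g:\mathbb F_2^m\to\mathbb F_2$, include the policy that gives weight $3/4$ to
$f_{g(x)}$ and $1/4$ to the other classifier. Then $N=2^{m+1}$. The best policy
is $g=0$, with $L_T^*=0$, and $\pmin,\gamma,\Delta$ are as stated. Put
$\beta=c\log_2c=B/2$ and $T=\lfloor\beta m/2\rfloor$, and let $m\to\infty$.

Only two labels carry weight, so the second term in~\eqref{eq:z} equals
$H(p_{t,0})/(c\ln c)\le1/\beta$. Thus $z_t\le1/\beta$ for $t\ge\beta^2$, and the
number of queries is stochastically dominated by
$\beta^2+\mathrm{Bin}(T,1/\beta)$. By Chebyshev's inequality, it is at most
$3m/4$ with probability $1-o(1)$. A fresh context lies in the affine span of at
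most $3m/4$ given points with probability at most $2^{-m/4}$, and
$T2^{-m/4}\to0$. So with probability $1-o(1)$, every $x_t$ lies outside the
affine span of the contexts queried before round $t$.

In such a round there is an affine function $h$ that vanishes on the queried
contexts and has $h(x_t)=1$. The pairing $g\leftrightarrow g+h$ preserves the
weights $q_t$ and swaps the advice at $x_t$. Hence $w_t=(1/2,1/2)$, and \CAMS{}
predicts by a fair coin. Drawing the $T$ coins in advance, we see that $L_T$
agrees with a $\mathrm{Bin}(T,1/2)$ variable with probability $1-o(1)$.
Therefore $L_T/\log_2N\to\beta/4=B/8$ in probability. The ratio is bounded, so
it also converges in expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $y_t=x_t\in\{0,1\}$ with $\Prob[x_t=0]=0.9$. Take the constant policies
$(3/4,1/4)$ and $(1/4,3/4)$, and a third policy that gives weight $0.6$ to the
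correct classifier $f_x$. Their values of $\mu_i$ are $0.1$, $0.9$ and $0$, so
the third is best. Their expected averaged losses are $0.3$, $0.7$ and $0.4$.

The proof of Theorem~\ref{thm:sto} bounds $\E K$ for any reference policy with
positive gap~\eqref{eq:gap} and positive margin, whether or not it minimizes
$\mu_i$. Applied to the first policy, it shows that \CAMS{} selects $f_1$ only
$O(1)$ times in expectation. Hence $\E[L_T]\ge T/10-O(1)$, while the third
policy is never charged.
\end{proof}

\section{Proofs for the Adversarial Setting}\label{app:adv}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Put $G=(\ln N)/\eta_T=\sqrt{T\ln N/a_T}$. Since $c^2\ln c\ge1$, we have
$a_T\ge\max\{\rho_T,1/\sqrt T\}/(c^2\ln c)$. It therefore suffices to prove
$\mathcal R_T\le\frac32\E G$.

\emph{The Hedge potential.} Let
$\Phi_t(\eta)=-\eta^{-1}\ln\big(\frac1N\sum_ie^{-\eta\tilde L_{t,i}}\big)$.
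Hoeffding's lemma~\cite{hoeffding} states that
$\ln\E e^{-\eta Y}\le-\eta\E Y+\eta^2r^2/8$ when $Y$ takes values in $[0,r]$.
Applied to $Y=\tilde\ell_{t,I}$ with $I\sim q_t$ and $r=U_t/z_t$, it gives
\[
\langle q_t,\tilde\ell_t\rangle
\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)+\frac{\eta_tU_t}{8z_t^2}.
\]
By the power mean inequality, $\Phi_t(\eta)$ is nonincreasing in $\eta$. The
rates are nonincreasing and $\Phi_0=0$, so the differences sum to at most
$\Phi_T(\eta_T)\le\tilde L_{T,i}+G$, for every $i$. The quantities $q_t$,
$\eta_t$ and $z_t$ are fixed before $U_t$ is drawn. Taking expectations
therefore yields
\begin{equation}\label{eq:hedge}
\mathcal R_T\le\E\Big[G+\frac18\sum_{t=1}^T\frac{\eta_t}{z_t}\Big].
\end{equation}

\emph{The query probability.} Let $t<T$ and $p=\max_yp_{t,y}\ge1/c$. Then
$H(p)\ge p\ln(1/p)\ge p(1-p)\ge\rho_{t+1}/c$. Lemma~\ref{lem:z} and
$z_t\ge1/\sqrt t$ now give $a_{t+1}\le2z_t$. Hence
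\[
\frac{\eta_{t+1}}{z_t}\le\frac{2\eta_{t+1}}{a_{t+1}}
=\frac{2\ln N}{T\eta_{t+1}}\le\frac{2G}T .
\]
Set $\eta_{T+1}=0$ and use $1/z_t\le\sqrt T$ to obtain
\[
\sum_{t=1}^T\frac{\eta_t}{z_t}
\le\sum_{t=1}^T\frac{\eta_{t+1}}{z_t}+\sqrt T\sum_{t=1}^T(\eta_t-\eta_{t+1})
\le2G+\sqrt{a_1\ln N}\le4G,
\]
where the last step uses $a_T\le a_1\le2$. Substituting into~\eqref{eq:hedge}
completes the proof.
\end{proof}

\begin{remark}
We used only that $\rho_t\in[0,1]$ is nonincreasing, is fixed before $j_t$ and
$U_t$ are drawn, and satisfies $\rho_{t+1}\le1-\max_yp_{t,y}$. The proof thus
also covers the convention in the appendix of~\cite{liu}, where the maximum
defining $\rho_t$ includes round $t$. If the adversary chooses $(x_t,y_t)$ in
response to earlier rounds, the same proof bounds the expected regret against
each fixed policy.
\end{remark}

\end{document}
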